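# The Lifetime of Implicit Memory: Tight Bounds for Online Test-Time Training of a Linear Masked Autoencoder

Claude

*Autonomous unpublished manuscript*

## Abstract

Online test-time training (TTT) updates an encoder and a decoder on the last $k$ frames of a video, carries the weights forward, and predicts with a frozen head. We determine how long this can continue for a linear masked autoencoder with patch dimension $n$ and feature dimension $r<n$. Our videos move by at most $\eta$ per frame and stay within $\varepsilon$ of one image, where $\eta\le\varepsilon$ and $\varepsilon$ is below a universal constant.

We consider all update rules that commute with orthogonal changes of the features and that, after $k$ identical frames, retain only a tied minimizer of the reconstruction loss. The best possible worst-case time before the main loss reaches a constant is

$$\Theta\!\left(\frac1{\varepsilon\eta}+\frac{k}{\varepsilon^2}\right),$$

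with dimension-free constants, unless $r=1$ or $(r,n)\in\{(3,4),(7,8)\}$. In exactly those cases, some rule lasts forever. In all others, gradient descent run to convergence is optimal up to a constant. We also find the tight order for any number of gradient steps per frame, and show that realigning with the pre-trained checkpoint removes the failure.

## 1 Introduction

A model that learns during deployment has to remain compatible with the parts of itself that do not learn. In test-time training, the encoder keeps changing under a self-supervised loss, while the head for the main task stays as it was.

Wang et al. (2025) apply TTT to video with two forms of memory. *Explicit memory* is a sliding window of $k$ frames. *Implicit memory* is the set of weights inherited from the previous frame. Their theorem bounds the excess loss by a bias term and a variance term, neither of which grows with the length of the video. It treats the encoder as the only variable, whereas their algorithm also trains the decoder.

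Can a guarantee that is independent of video length be extended to the full algorithm, perhaps with a better optimizer? We study this question for a linear masked autoencoder in which, with the decoder frozen, the assumptions of their theorem hold without any noise.

For gradient descent, the answer is no once there are two features. Rotating the encoder and decoder together leaves reconstruction unchanged, but changes what the head receives. A small loop in the video produces a small rotation, and repeating the loop accumulates it. **A slow, faint flicker eventually reverses the signs of two features**, while reconstruction remains nearly optimal throughout.

Our main result is that changing the optimizer does not help, within a broad class. We ask that the rule have no preferred basis of features. We also ask that after $k$ identical frames it retain only tied, fully trained weights, and hence no clock or checkpoint. The rule may be randomized, discontinuous and arbitrarily expensive. Outside the exceptional dimensions, **no such rule outlasts converged gradient descent by more than a constant factor.** A rule that did would yield a continuous choice of basis on a family of subspaces that has none. The exceptions are a single feature and two cases arising from the quaternions and octonions.

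Earlier work reports long-run collapse in test-time adaptation, and explains feature drift through noise. The failure studied here needs neither noise nor pseudo-labels. That loops can cause rotations is classical geometry. Our contribution is the bound over all rules in the class, its tightness in $\varepsilon$, $\eta$ and $k$, and the complete list of exceptions.

## 2 Related Work

### 2.1 Test-Time Training

Sun et al. (2020) introduced TTT with self-supervision and analyzed it under correlated gradients. Gandelsman et al. (2022) used masked reconstruction as the self-supervised task, and Wang et al. (2025) extended that method to video.

Zhou et al. (2026) prove minimax bounds on the time to recover from a shift. They assume that the proxy loss is strongly convex near the initial weights, and that the iterates stay in that neighborhood. We ask how long the iterates can stay near the initial weights when the proxy has the symmetry of an autoencoder.

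Press et al. (2023) observe that many adaptation methods eventually fall below the fixed model, and propose periodic resets. Lim et al. (2026) study when and where to reset. Hoang et al. (2024) prove collapse for a Gaussian mixture classifier trained on its own predictions.

### 2.2 Drift and Geometry

Qin et al. (2023) and Pashakhanloo and Koulakov (2023) explain representational drift as diffusion along a manifold of minimizers. The latter study a linear autoencoder, where sampling noise rotates the features. In our example, the rotation is deterministic and comes from the order of the frames.

Rotation after a closed loop is called holonomy, or geometric phase (Berry, 1984; Wilczek and Zee, 1984). It also explains why a redundant robot arm may not return to its initial posture (Klein and Huang, 1983; Shamir and Yomdin, 1988). Our Theorem 3 is a version of the classical area law, with error bounds for finite steps and sliding windows. Sevetlidis and Pavlidis (2026) measure a different holonomy, that of a network's representation along loops of inputs.

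Byrd and Schnabel (1986) show that a basis of a varying null space cannot in general be chosen continuously. This does not by itself constrain an algorithm whose basis depends on its history. For that we adapt the principle that an almost flat bundle over a compact, simply connected manifold is trivial (see Gromov, 1996). Our proof derives the needed flatness from the lifetime of a rule, without assuming continuity.

## 3 Background: Online TTT

The architecture has an encoder $f$, a decoder $g$ and a main task head $h$. Training on labeled data produces $f_0,g_0,h_0$. At time $t$, online TTT starts from $(f_{t-1},g_{t-1})$ and optimizes both components on the average reconstruction loss of the last $k$ frames. It then predicts with $h_0\circ f_t$. The implementation of Wang et al. (2025) takes one gradient step per frame, and their analysis runs optimization to convergence.

That analysis makes three assumptions:

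1. The main loss is locally $\alpha$-strongly convex in the encoder, and its gradient is $\beta$-Lipschitz in the frame.
2. Consecutive frames differ by at most $\eta$.
3. The main and self-supervised gradients differ by centered noise of variance $\sigma^2$.

The resulting bound on the expected excess loss is

$$\frac1{2\alpha}\left(k^2\beta^2\eta^2+\frac{\sigma^2}{k}\right).\tag{1}$$

## 4 Test-Time Training on Nearly Still Videos

Throughout, $\|\cdot\|$ is the Frobenius norm and $\|\cdot\|_{\rm op}$ is the operator norm. The positive constants $c,C,\varepsilon_0$, and those hidden in $O(\cdot)$ and $\Theta(\cdot)$, are universal. We take $\varepsilon_0\le1/20$.

### 4.1 Frames and Tasks

Fix $1\le r<n$. A *scene* is an orthogonal projector $P\in\mathbb R^{n\times n}$ of rank $r$. Its frame has two halves,

$$X=\tfrac1{\sqrt2}[\,I,\ I\,],\qquad X'=\tfrac1{\sqrt2}[\,I,\ 2P-I\,],$$

whose columns are patches. The halves share the signal $PX=PX'$. They satisfy $XX^\top=X'X'^\top=I$ and $X'X^\top=P$.

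The encoder applies $U^\top$ to each patch, and the decoder applies $V$, where $U,V\in\mathbb R^{n\times r}$. One half is masked and predicted from the other. For either mask, the squared reconstruction error is, up to an additive constant,

$$\ell_s(U,V;P)=\tfrac12\|VU^\top-P\|^2 .$$

An *$(\varepsilon,\eta)$-video* is a sequence of scenes with

$$\|P_t-P_0\|\le\varepsilon,\qquad \|P_t-P_{t-1}\|\le\eta .$$

We set $P_t=P_0$ for $t<0$. Distances between frames are $\sqrt2$ times those between scenes.

The pre-trained model is $U=V=U_0$, where $U_0U_0^\top=P_0$. The main task is to report the shared signal in the coordinates $U_0$. The label is $U_0^\top P_tX$ and the frozen head is the identity, so the main loss is

$$\ell_m^t(U)=\tfrac12\|U-P_tU_0\|^2 .$$

Its minimum is zero. The pre-trained model is optimal for both tasks at $P_0$, and has main loss at most $\varepsilon^2/2$ on every frame.

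If the decoder is frozen at $U_0$, then $\nabla_U\ell_s=U-P_tU_0=\nabla\ell_m^t$. The assumptions behind (1) therefore hold with $\alpha=1$ and $\sigma=0$, and the bound is $k^2\eta^2/2$.

### 4.2 Update Rules

**Gradient descent.** Let $B_t=\frac1k\sum_{j=0}^{k-1}P_{t-j}$. When both components are trained on the full window, their gradients agree whenever $U=V$. The weights therefore stay tied, and each step is

$$U\leftarrow U+\gamma(B_t-UU^\top)U .\tag{2}$$

We allow any learning rate $\gamma\in(0,1/2]$ and any number $m\in\{1,2,\dots,\infty\}$ of steps per frame. Write $\lambda=1-(1-\gamma)^m$. Thus $\lambda=\gamma$ for one step, and $\lambda=1$ for training to convergence.

**General rules.** A *rule* has an arbitrary state, which may include weights, stored frames and optimizer variables. The state determines the encoder $U_t$. The next state is a fixed function of the current state, the new frame and a fresh i.i.d. random seed.

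For each $U$ with orthonormal columns there is one *rest state* $[U]$, whose encoder is $U$. Every run starts from $[U_0]$. For gradient descent, $[U]$ consists of tied weights $U$ and a window filled with the scene $UU^\top$.

We consider two properties, both required only on $(\varepsilon,\eta)$-videos.

- A rule is **symmetric** if, for every orthogonal $Q\in\mathbb R^{r\times r}$, starting from $[U_0Q]$ instead of $[U_0]$ changes the law of $U_t$ to that of $U_tQ$.
- A rule **settles in $k$ frames** if, after any $k$ consecutive copies of a scene $P$, its state is $[U]$ for some $U$ with $UU^\top=P$.

**Lifetime.** The *lifetime* $T$ of a rule is the least $t$ for which some $U_0$ and some $(\varepsilon,\eta)$-video starting at $U_0U_0^\top$ give

$$\mathbb E\,\ell_m^t(U_t)\ge 1/10 .$$

If there is no such $t$, then $T=\infty$.

## 5 Results

### 5.1 All Symmetric Rules That Settle

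**Theorem 1.** *Let $1\le r<n$, $k\ge1$ and $0<\eta\le\varepsilon\le\varepsilon_0$.*

*(a) Suppose $r\ge2$ and $(r,n)\notin\{(3,4),(7,8)\}$. Every symmetric rule that settles in $k$ frames has*

$$T\le C\left(\frac1{\varepsilon\eta}+\frac k{\varepsilon^2}\right).$$

*(b) Gradient descent (2) with window $k$, $\gamma\in(0,1/2]$ and $m=\infty$ is symmetric, settles in $k$ frames, and has*

$$T\ge c\left(\frac1{\varepsilon\eta}+\frac k{\varepsilon^2}\right).$$

*(c) Suppose $r=1$ or $(r,n)\in\{(3,4),(7,8)\}$. Some symmetric rule settles in one frame and has main loss at most $7\varepsilon^2$ at all times. In particular, $T=\infty$.*

The proof is in Appendix A.

**Remark on assumptions.** Neither property can be dropped from (a). The fixed model is symmetric and lasts forever, but does not settle. Appendix D gives a rule that settles and lasts forever, by breaking symmetry to hide a checkpoint in its weights.

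Symmetry holds for gradient descent with or without momentum and minibatches, but not for coordinatewise methods such as Adam. Settling expresses training to convergence with no lasting memory other than tied weights. The bad initial scene in (a) may depend on the rule.

### 5.2 Any Number of Gradient Steps

With finitely many steps per frame, gradient descent need not settle exactly. It is covered by a separate result, which also applies in the two exceptional cases with $r\ge2$.

**Theorem 2.** *Let $2\le r<n$, $k\ge1$ and $0<\eta\le\varepsilon\le\varepsilon_0$. For every $\gamma\in(0,1/2]$ and every $m$, gradient descent (2) has lifetime*

$$T=\Theta\!\left(\frac1{\varepsilon\eta}+\frac{k+1/\lambda}{\varepsilon^2}\right).$$

*For every $U_0$, some periodic $(\varepsilon,\eta)$-video drives the main loss above $3$ within a time of this order. The reconstruction loss $\ell_s$ stays below $25\varepsilon^2$ throughout.*

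The proof is in Appendix C. For fixed $k$, the bound (1) tends to zero as the video slows down. Once the decoder is trained, slowing the video only postpones a failure of constant size.

## 6 Analysis on Implicit Memory

We now describe what implicit memory accumulates under gradient descent.

**Notations.** Choose patch coordinates so that $U_0=\binom I0$ and $P_0=\operatorname{diag}(I,0)$. Subscripts $11,12,21,22$ denote the corresponding blocks. The block $(P_t)_{21}$ is the tilt of the scene. The tilt as filtered by the two memories is

$$z_0=0,\qquad z_t=(1-\lambda)z_{t-1}+\lambda(B_t)_{21}.$$

Write $\operatorname{skew}(A)=(A-A^\top)/2$ and

$$v=\min\{\eta,\ \varepsilon/k,\ \lambda\varepsilon\}.$$

**Theorem 3.** *Let $0<\eta\le\varepsilon\le\varepsilon_0$. Run (2) with $\gamma\in(0,1/2]$ and any $k,m$ on any $(\varepsilon,\eta)$-video. There are orthogonal matrices $Q_t$, with $Q_0=I$, such that for all $t\ge1$,*

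$$U_t=\binom I{z_t}Q_t+O(\varepsilon^2),\tag{3}$$

$$Q_tQ_{t-1}^\top=I-\operatorname{skew}(z_{t-1}^\top z_t)+O(\varepsilon^2v+v^2).\tag{4}$$

*Moreover, $\|z_t\|\le\varepsilon$, $\|z_t-z_{t-1}\|=O(v)$, and $Q_t$ is the orthogonal polar factor of $U_0^\top U_t$.*

The proof is in Appendix B.

**Rotation and area.** For $r=2$ and $n=3$, the tilt $z_t$ is a point in the plane. Equation (4) says that, to leading order, the features turn by the signed area this point sweeps. Moving at speed $v$ around a circle of radius $\varepsilon$ sweeps area at a rate of order $\varepsilon v$. A longer window helps by lowering the speed.

**Corollary 4.** *In the setting of Theorem 3, store $U_0$ and predict with $U_tQ_t^\top$. At all times, the main loss is*

$$O\!\left(\varepsilon^4+\min\{\varepsilon^2,\ (k+1/\lambda)^2\eta^2\}\right).$$

For $m=\infty$, this recovers the bias term of (1), up to a constant and an additive $\varepsilon^4$, while the decoder is still trained.

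## 7 Discussion

**Forgetting.** Bound (1) favors a short window, regardless of video length. Theorem 1(a) adds an opposing constraint for the rules it covers. To last for $t\gg1/(\varepsilon\eta)$ frames, they need $k=\Omega(\varepsilon^2t)$. Freezing the decoder or keeping a checkpoint avoids this conflict in our model.

**Subspace tracking.** The proof of Theorem 1(a) does not use the form of the reconstruction loss. It applies to any symmetric rule that settles on an orthonormal basis of the current subspace, and bounds how long that basis can stay near its initial value.

**Deep networks.** Our results are worst-case statements about a linear model. They rule out a length-independent guarantee of small loss for online TTT over any class of problems that includes this model. They do not show that the effect is large for deep networks on natural video, and we have run no experiments.

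## References

- M. V. Berry. Quantal phase factors accompanying adiabatic changes. *Proc. R. Soc. A*, 1984.
- R. Bott and J. Milnor. On the parallelizability of the spheres. *Bull. AMS*, 1958.
- R. H. Byrd and R. B. Schnabel. Continuity of the null space basis and constrained optimization. *Math. Programming*, 1986.
- Y. Gandelsman, Y. Sun, X. Chen and A. A. Efros. Test-time training with masked autoencoders. *NeurIPS*, 2022.
- M. Gromov. Positive curvature, macroscopic dimension, spectral gaps and higher signatures. In *Functional Analysis on the Eve of the 21st Century, II*, 1996.
- T.-H. Hoang, D. M. Vo and M. N. Do. Persistent test-time adaptation in recurring testing scenarios. *NeurIPS*, 2024.
- M. Kervaire. Non-parallelizability of the $n$-sphere for $n>7$. *PNAS*, 1958.
- C. A. Klein and C.-H. Huang. Review of pseudoinverse control for use with kinematically redundant manipulators. *IEEE Trans. SMC*, 1983.
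- T. Lim, J.-W. Hwang and K. Lee. When and where to reset matters for long-term test-time adaptation. arXiv:2603.03796, 2026.
- J. Milnor and J. Stasheff. *Characteristic Classes*. Princeton, 1974.
- F. Pashakhanloo and A. Koulakov. Stochastic gradient descent-induced drift of representation in a two-layer neural network. *ICML*, 2023.
- O. Press, S. Schneider, M. Kümmerer and M. Bethge. RDumb: A simple approach that questions our progress in continual test-time adaptation. *NeurIPS*, 2023.
- S. Qin et al. Coordinated drift of receptive fields in Hebbian/anti-Hebbian network models during noisy representation learning. *Nature Neuroscience*, 2023.
- V. Sevetlidis and G. Pavlidis. Gauge-invariant representation holonomy. arXiv:2601.21653, 2026.
- T. Shamir and Y. Yomdin. Repeatability of redundant manipulators: Mathematical solution of the problem. *IEEE Trans. Automatic Control*, 1988.
- Y. Sun, X. Wang, Z. Liu, J. Miller, A. A. Efros and M. Hardt. Test-time training with self-supervision for generalization under distribution shifts. *ICML*, 2020.
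- R. Wang, Y. Sun, A. Tandon, Y. Gandelsman, X. Chen, A. A. Efros and X. Wang. Test-time training on video streams. *JMLR* 26, 2025. arXiv:2307.05014.
- F. Wilczek and A. Zee. Appearance of gauge structure in simple dynamical systems. *Phys. Rev. Lett.*, 1984.
- Z. Zhou, M. Yang, S.-Y. Tian, K.-Y. Yu, L.-Z. Guo and Y.-F. Li. On the learnability of test-time adaptation: A recovery complexity perspective. arXiv:2605.28057, 2026.

## Appendix A. Proof of Theorem 1

We use the following facts from topology.

- The tangent bundle of $S^r$, $r\ge1$, is trivial only for $r\in\{1,3,7\}$ (Bott and Milnor, 1958; Kervaire, 1958).
- The first Pontryagin class vanishes on trivial bundles and is unchanged by adding a trivial bundle. For the real bundle underlying a complex line bundle, it equals $c_1^2$ (Milnor and Stasheff, 1974, §15).

**Lemma.** *For $(r,n)$ as in part (a), there are a manifold $M$, equal to $S^r$ or $S^2\times S^2$ with its standard metric, and scenes $P(s)$, $s\in M$, with the following properties. The constants $\Lambda,K\ge1$ are universal.*

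1. *The map $s\mapsto P(s)$ is $\Lambda$-Lipschitz.*
2. *There is no continuous choice of a basis of $\operatorname{range}P(s)$ over $M$.*
3. *Fix $o\in M$. For each $s$, fix a shortest constant-speed geodesic $\chi_s:[0,1]\to M$ from $o$ to $s$. Whenever $\operatorname{dist}(s,s')\le1$, there is a $K$-Lipschitz map $\Gamma:[0,1]^2\to M$ whose left side is $\chi_s$, whose bottom is $\chi_{s'}$, whose top is the shortest geodesic from $s$ to $s'$, and whose right side is constantly $s'$.*

**Proof of lemma.** If $n=r+1$, take $M=S^r$ and $P(s)=I-ss^\top$. This map is $\sqrt2$-Lipschitz. Its ranges form the tangent bundle, which is nontrivial because $r\notin\{1,3,7\}$.

If $n\ge r+2$, let $M$ be the manifold of oriented planes in $\mathbb R^4$, identified with $S^2\times S^2$ by a fixed diffeomorphism. Let $\Pi(s)$ project onto the plane $s$, and put

$$P(s)=\Pi(s)\oplus I_{r-2}\oplus0_{n-r-2}.$$

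The Lipschitz constant does not depend on $r$ or $n$.

Sending an oriented orthonormal basis $(u,w)$ to $[u+iw]$ identifies $M$ with the quadric surface $\sum_j\zeta_j^2=0$ in $\mathbb{CP}^3$. Taking real parts identifies the tautological complex line with the plane $s$. The class $c_1^2$ of this line bundle evaluates to the degree of the quadric, which is $2$. Hence the ranges of $P(s)$ form a bundle with nonzero first Pontryagin class. This proves properties 1 and 2.

For property 3, first let $M=S^r$. The prescribed boundary lies in the span of $o$ and the initial velocities of $\chi_s$ and $\chi_{s'}$. It therefore lies in a great 2-sphere, and it has length at most $3\pi$.

Its $1/20$-neighborhood in that sphere is covered by at most $60\pi+1$ caps of radius $1/10$. These have total area less than $4\pi$, so the boundary misses an open cap of radius $1/20$. Stereographic projection maps the complement of this cap onto a flat disk, with universal bi-Lipschitz constants. Extend the projected boundary map to the square by Kirszbraun's theorem, project onto the disk, and map back.

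For $S^2\times S^2$, apply this construction in each factor. ∎

**Proof of theorem, part (a).** Set

$$\rho=\varepsilon/\Lambda,\qquad N=\lceil4K/\rho\rceil,\qquad J=100N^2,\qquad\tau=\lceil\varepsilon/\eta\rceil+k .$$

Since $3J\tau=O(1/(\varepsilon\eta)+k/\varepsilon^2)$, it suffices to derive a contradiction from $T>3J\tau$.

For every $(\varepsilon,\eta)$-video and every $t<T$, Jensen's inequality gives

$$\|\mathbb EU_t-U_0\|_{\rm op}\le\sqrt{2\,\mathbb E\ell_m^t(U_t)}+\|(P_t-P_0)U_0\|\le\sqrt{1/5}+\varepsilon\le\tfrac12 .\tag{5}$$

*Step 1: Each move acts linearly on the mean.* Call $s,s'\in M$ *neighbors* if $\operatorname{dist}(s,s')\le\rho/2$. We allow $s=s'$. The *move* $s\to s'$ consists of $\lceil\varepsilon/\eta\rceil$ equally spaced scenes along the shortest geodesic, followed by $k$ copies of $P(s')$. It takes $\tau$ frames, and its steps have size at most $\eta$.

Start the move in a state $[U]$ with $UU^\top=P(s)$. By settling, it ends in a random state $[U']$ with $U'U'^\top=P(s')$. Define

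$$G(s',s)=\mathbb E[U']\,U^\top .$$

Any two choices of $U$ differ by an orthogonal factor on the right. By symmetry, $G(s',s)$ does not depend on the choice. It satisfies

$$\mathbb E[U']=G(s',s)U,\qquad\|G(s',s)\|_{\rm op}\le1,\qquad G(s',s)=P(s')G(s',s)P(s).$$

A rest state is the entire state, and seeds are fresh. The mean after several moves is therefore given by the product of their matrices. Suppose the moves $s_0\to\dots\to s_j$ stay within distance $\rho$ of $s_0$, and $j\le3J$. They form an $(\varepsilon,\eta)$-video, so (5) gives

$$\|G(s_j,s_{j-1})\cdots G(s_1,s_0)-P(s_0)\|_{\rm op}\le\tfrac12 .\tag{6}$$

*Step 2: Small loops have almost no effect.* Let $a,b,d$ be pairwise neighbors. Regard

$$H=G(a,d)G(d,b)G(b,a)$$

as an operator on $\operatorname{range}P(a)$. Repeating this triangle stays within distance $\rho$ of $a$. By (6), $\|H^j-I\|_{\rm op}\le1/2$ for $0\le j\le J$.

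The average $\bar H=\frac1J\sum_{j<J}H^j$ thus has an inverse of norm at most $2$. Since $(H-I)\bar H=(H^J-I)/J$, we obtain

$$\|H-I\|_{\rm op}\le1/J .\tag{7}$$

The same argument for the single move $a\to a$ gives

$$\|G(a,a)-P(a)\|_{\rm op}\le1/J .\tag{8}$$

All factors of $H$ are contractions. Taking $d=b$ in (7) therefore shows

$$\|G(b,a)w\|\ge(1-1/J)\|w\|\qquad\text{for }w\in\operatorname{range}P(a).\tag{9}$$

Finally, let $a,b,b',d$ be pairwise neighbors. By (6), $\|G(a,d)w\|\ge\|w\|/2$ on $\operatorname{range}P(d)$. Subtracting the operators for the triangles through $b$ and $b'$, and using (7), yields

$$\|G(d,b)G(b,a)-G(d,b')G(b',a)\|_{\rm op}\le4/J .\tag{10}$$

*Step 3: A rough global basis.* Fix an orthonormal basis $U_o$ of $\operatorname{range}P(o)$. Each $\chi_s$ is $K$-Lipschitz by property 3, so consecutive points $\chi_s(j/N)$ are neighbors. Let $Z(s)$ be the product of the $N$ matrices $G$ along these points, applied to $U_o$. This is only a matrix product; the rule is not run on this long path.

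We have $P(s)Z(s)=Z(s)$ and $\|Z(s)\|_{\rm op}\le1$. By (9), every singular value of $Z(s)$ is at least $1-N/J\ge0.99$.

Let $s,s'$ be neighbors, and take $\Gamma$ from the lemma. Divide the square into an $N\times N$ grid. The corners of any cell map to pairwise neighbors, because $\sqrt2K/N\le\rho/2$.

The path up the left side and across the top can be turned into the path across the bottom and up the right side by $N^2$ exchanges. Each exchange replaces two sides of one cell by the other two. By (10), and because all other factors are contractions, it changes the product by at most $4/J$. Writing $G_{\rm top}$ for the product across the top,

$$\|G_{\rm top}Z(s)-G(s',s')^NZ(s')\|_{\rm op}\le4N^2/J .$$

The top stays within distance $\rho$ of $s$, so (6) gives $\|G_{\rm top}-P(s)\|_{\rm op}\le1/2$. By (8), $\|G(s',s')^N-P(s')\|_{\rm op}\le N/J$. Altogether,

$$\|Z(s)-Z(s')\|_{\rm op}\le\tfrac12+5N^2/J=0.55 .\tag{11}$$

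*Step 4: A continuous global basis.* Cover $M$ by finitely many open balls of radius $\rho/2$, with centers $s_i$. Let $\psi_i$ be a subordinate partition of unity, and put

$$Y(s)=P(s)\sum_i\psi_i(s)Z(s_i).$$

This function is continuous. By (11), $\|Y(s)-Z(s)\|_{\rm op}\le0.55$, so all singular values of $Y(s)$ are at least $0.44$. Its columns are a continuous basis of $\operatorname{range}P(s)$, contradicting the lemma. ∎

**Part (b).** Update (2) commutes with $U\mapsto UQ$, so the rule is symmetric. Settling is proved in Step 2 of Appendix B. The lifetime bound is proved at the start of Appendix C, for all $r\ge1$. ∎

**Part (c).** For $r=1$, output the unit vector spanning the new scene that is closest to the current $U$. This rule is symmetric and settles in one frame. It always selects the unit vector with $\|U_t-U_0\|\le\varepsilon$, so the loss is at most $2\varepsilon^2$.

For $n=4$ or $8$ and $r=n-1$, identify $\mathbb R^n$ with the quaternions or octonions. Let $e_1,\dots,e_r$ be the imaginary units, and set

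$$F(s)=[\,e_1s,\dots,e_rs\,].$$

Multiplication by a unit element $s$ is an isometry. Hence $F(s)$ is an orthonormal basis of $s^\perp$.

Given $U$, choose a unit normal $s$ to its range. Let $s'$ be the unit normal to the new scene with $\langle s,s'\rangle>0$, and output

$$U'=F(s')F(s)^\top U .$$

Since $F$ is linear, the result does not depend on the sign of $s$. The rule is symmetric and settles in one frame.

Along a video, choose normals with $\langle s_t,s_0\rangle>0$. Then $\|s_t-s_0\|\le\|P_t-P_0\|\le\varepsilon$, so consecutive normals also have positive inner product. The updates telescope to $U_t=F(s_t)F(s_0)^\top U_0$. Thus $\|U_t-U_0\|=\sqrt r\,\|s_t-s_0\|\le\sqrt7\,\varepsilon$, and the loss is at most $(\sqrt7+1)^2\varepsilon^2/2\le7\varepsilon^2$. ∎

## Appendix B. Proof of Theorem 3

We first control the product $A=UU^\top$, and then recover the rotation. With target $B$ and $D=B-A$, step (2) sends $A$ to

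$$\Psi(A,B)=(I+\gamma D)A(I+\gamma D)=A+\gamma(DP_0+P_0D)+\gamma R(A,B),\tag{12}$$

where

$$R(A,B)=D(A-P_0)+(A-P_0)D+\gamma DAD .$$

Let $\mathcal N$ be the set of positive semidefinite matrices of rank $r$ within $6\varepsilon$ of $P_0$. All targets $B$ below are symmetric and within $\varepsilon$ of $P_0$. On these sets, $R=O(\varepsilon^2)$ and $R$ is $O(\varepsilon)$-Lipschitz.

**Lemma.** *If $\varepsilon_0$ is small enough, then $\Psi(\cdot,B)$ maps $\mathcal N$ into itself, and for $A,A'\in\mathcal N$,*

$$\|\Psi(A,B)-\Psi(A',B')\|\le(1-\gamma/2)\|A-A'\|+3\gamma\|B-B'\| .\tag{13}$$

*The changes in a single gradient step from $UU^\top\in\mathcal N$ satisfy $\|\Delta U\|\le\|\Delta A\|$.*

**Proof of lemma.** On $\mathcal N$, the rank condition gives $A_{22}=A_{21}A_{11}^{-1}A_{12}$. So $E=A-A'$ satisfies $\|E_{22}\|=O(\varepsilon)\|E\|$.

The map $E\mapsto E-\gamma(EP_0+P_0E)$ multiplies the four blocks by $1-2\gamma$, $1-\gamma$, $1-\gamma$ and $1$. Its value has norm at most $(1-\gamma)\|E\|+\gamma\|E_{22}\|$. The remaining terms of (12) contribute at most

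$$2\gamma\|B-B'\|+O(\gamma\varepsilon)\big(\|E\|+\|B-B'\|\big).$$

This proves (13).

Taking $A'=B'=P_0$ shows $\|\Psi(A,B)-P_0\|\le6\varepsilon$. Rank and positive semidefiniteness are preserved because $I+\gamma D$ is symmetric and invertible.

Lastly, $U^\top\Delta U=\gamma U^\top DU$ is symmetric. Therefore

$$\|\Delta U\,U^\top+U\Delta U^\top\|^2=2\|\Delta U\,U^\top\|^2+2\|U^\top\Delta U\|^2\ge2(1-6\varepsilon)\|\Delta U\|^2 .$$

The other term in $\Delta A$ is $\Delta U\Delta U^\top$, which has norm $O(\varepsilon)\|\Delta U\|$. The last claim follows. ∎

**Proof of theorem.** By the lemma, all iterates of $A$ lie in $\mathcal N$. Write $A_t=U_tU_t^\top$. From now on, $\Delta$ applied to a sequence denotes its change from time $t-1$ to time $t$.

*Step 1: Distance traveled in one frame.* We have

$$\|\Delta B_t\|=\|P_t-P_{t-k}\|/k\le v_0:=\min\{\eta,2\varepsilon/k\}.$$

Let $q=1-\gamma/2$. Let $d_t$ be the length of the first step of $A$ in frame $t$, with $d_0=0$. By (13), the $j$-th step has length at most $q^{j-1}d_t$. In particular, both $A$ and $U$ converge when $m=\infty$, and the limit $A_t$ is fixed by $\Psi(\cdot,B_t)$.

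Compare the first step of frame $t$ with the last step of frame $t-1$, or with its fixed point. Inequality (13) gives $d_t\le q^md_{t-1}+3\gamma v_0$. Hence $d_t\le3\gamma v_0/(1-q^m)$, and the path length within a frame is at most

$$d_t\,\frac{1-q^m}{1-q}\le6v_0 .$$

Also $d_t=O(\gamma\varepsilon)$, so that length is $O(\varepsilon\min\{m\gamma,1\})=O(\lambda\varepsilon)$. Thus $A$ travels a total distance $O(v)$ in each frame. By the lemma, so does $U$.

*Step 2: Settling.* If the window contains only the scene $P$, then $B_t=P$. The matrix $P\in\mathcal N$ is a fixed point of the contraction $\Psi(\cdot,P)$. For $m=\infty$ we get $A_t=P$, as required in Theorem 1(b).

*Step 3: The blocks of $A_t$.* For any scene $P$ in the video,

$$I-P_{11}=\big((P_0-P)U_0\big)^\top(P_0-P)U_0=O(\varepsilon^2).$$

By (12), each step sends $A_{11}$ to $(1-2\gamma)A_{11}+2\gamma B_{11}+\gamma R_{11}$. It follows that $A_{11}=I+O(\varepsilon^2)$ at all times.

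Each step sends $A_{21}$ to $(1-\gamma)A_{21}+\gamma B_{21}+\gamma R_{21}$. So the error $e_t=(A_t)_{21}-z_t$ obeys

$$e_t=(1-\lambda)e_{t-1}+\lambda\bar R_t .$$

Here $\bar R_t$ is a convex combination of the values $R(A,B_t)_{21}$ within frame $t$, or their limit if $m=\infty$. Both sequences are zero for $t\le0$. Therefore $e_t=O(\varepsilon^2)$ and $\Delta e_t=O(\lambda\varepsilon^2)$.

Step 1 and the Lipschitz bound on $R$ give $\Delta\bar R_t=O(\varepsilon v_0)$. Differencing the recursion then gives $\Delta e_t=O(\varepsilon v_0)$ as well. In summary,

$$e_t=O(\varepsilon^2),\qquad\Delta e_t=O(\varepsilon v),\qquad\Delta z_t=O(v).\tag{14}$$

The bound $\|z_t\|\le\varepsilon$ holds because $z_t$ is an average of tilts.

*Step 4: A reference factorization.* Set

$$S_t=(A_t)_{11}^{1/2},\qquad b_t=(A_t)_{21}S_t^{-1},\qquad L_t=\binom{S_t}{b_t}.$$

Then $L_tL_t^\top=A_t$, so $U_t=L_tQ_t$ for an orthogonal $Q_t$. Since $U_0^\top U_t=S_tQ_t$, this is the stated polar factor.

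The square root and its inverse are Lipschitz near $I$ with universal constants, as their power series show. Steps 1 and 3 thus give

$$S_t=I+O(\varepsilon^2),\quad\Delta S_t=O(v),\quad b_t=z_t+O(\varepsilon^2),\quad\Delta b_t=\Delta z_t+O(\varepsilon v).$$

This proves (3), and shows that $L_{t-1}^\top L_t=I+O(\varepsilon^2)$. Because $\Delta S_t$ is symmetric,

$$
\begin{aligned}
\operatorname{skew}(L_{t-1}^\top L_t)&=\operatorname{skew}\big((S_{t-1}-I)\Delta S_t\big)+\operatorname{skew}(b_{t-1}^\top\Delta b_t)\\
&=\operatorname{skew}(z_{t-1}^\top z_t)+O(\varepsilon^2v).
\end{aligned}\tag{15}
$$

*Step 5: The rotation.* Let $U^{(j)}$ be the iterates within frame $t$. Each $U^{(j)\top}(U^{(j+1)}-U^{(j)})$ is symmetric. By Step 1,

$$\operatorname{skew}(U_{t-1}^\top U_t)=\sum_j\operatorname{skew}\big((U_{t-1}-U^{(j)})^\top(U^{(j+1)}-U^{(j)})\big)=O(v^2).$$

Put $W=Q_tQ_{t-1}^\top$. Conjugating by $Q_{t-1}$ gives $\operatorname{skew}(L_{t-1}^\top L_tW)=O(v^2)$.

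The identity $L_t(W-I)=\Delta U_t\,Q_{t-1}^\top-\Delta L_t$ shows that $W-I=O(v)$. Consequently,

$$L_{t-1}^\top L_tW=L_{t-1}^\top L_t+(W-I)+O(\varepsilon^2v).$$

Since $W$ is orthogonal, the symmetric part of $W-I$ is $-\frac12(W-I)^\top(W-I)=O(v^2)$. Taking skew parts in the last display and applying (15) proves (4). ∎

## Appendix C. Proofs of Theorem 2 and Corollary 4

Let $p_t=(P_t)_{21}$. Unrolling the definition of $z_t$ gives

$$z_t=\mathbb E\,p_{t-\nu},\qquad\mathbb E\nu\le k+1/\lambda\le2\varepsilon/v .\tag{16}$$

The delay $\nu$ is the sum of two independent variables. One is uniform on $\{0,\dots,k-1\}$. The other equals $j\ge0$ with probability $\lambda(1-\lambda)^j$. The order claimed in Theorem 2 is that of $1/(\varepsilon v)$.

**No earlier failure.** This part holds for all $r\ge1$. We have

$$\operatorname{skew}(z_{t-1}^\top z_t)=\operatorname{skew}(z_{t-1}^\top\Delta z_t)=O(\varepsilon v).$$

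Since $v\le\varepsilon$, equation (4) gives $\|Q_t-I\|=O(\varepsilon vt)$. By (3), $\|U_t-P_tU_0\|=O(\varepsilon+\varepsilon vt)$. Hence $T\ge c/(\varepsilon v)$ when $\varepsilon_0$ is small. With $\lambda=1$, this is also the bound in Theorem 1(b).

**The periodic video.** Consider tilts whose only nonzero entries are the first two of the first row, and identify them with complex numbers. For such a matrix $\zeta$, the projector onto the columns of $\binom I\zeta$ has tilt $p=\zeta/(1+|\zeta|^2)$.

Inverting this relation near zero defines a smooth map from $p$ to a scene with tilt $p$. It involves only three coordinates, and its derivative at zero has norm $\sqrt2$. It is therefore $2$-Lipschitz on a disk of universal radius.

Let $\kappa\in(0,1)$ be a small universal constant, chosen below. The constants in $O(\cdot)$ do not depend on $\kappa$ until that choice is made. Set

$$a=\frac\varepsilon4,\qquad\omega=\frac{2\pi}{\lceil2\pi\varepsilon/(\kappa v)\rceil},\qquad p_t=a(e^{i\omega t}-1)\quad(t\ge0).$$

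Then $\kappa v/2\le\varepsilon\omega\le\kappa v$. The scenes form a periodic $(\varepsilon,\varepsilon\omega)$-video, and hence an $(\varepsilon,\eta)$-video. Apply Theorem 3 with $\varepsilon\omega$ in place of $\eta$. The error in (4) becomes $O(\varepsilon^2\omega(\varepsilon+\kappa))$.

**The swept area.** By (16), $\omega\,\mathbb E\nu\le2\kappa$. Thus $|z_t-p_t|\le2\kappa a$ and $|\Delta z_t|\le a\omega$ for all $t$. For $t\ge1/\omega$, Markov's inequality also gives

$$|\Delta z_t-\Delta p_t|\le a\omega\big(\omega\,\mathbb E\nu+\Pr(\nu\ge t)\big)\le4\kappa a\omega .$$

We have $\operatorname{Im}\big(\overline{(p_{t-1}+a)}\,\Delta p_t\big)=a^2\sin\omega$. Therefore, for $t\ge1/\omega$,

$$\operatorname{Im}\big(\overline{(z_{t-1}+a)}\,\Delta z_t\big)=a^2\omega(1+O(\kappa)).$$

The earlier terms sum to $O(a^2)$. The terms $a\operatorname{Im}\Delta z_t$ telescope to $O(a^2)$. So the swept area is

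$$\varphi_t:=\frac12\sum_{j=1}^t\operatorname{Im}(\bar z_{j-1}z_j)=\tfrac12a^2\omega t\,(1+O(\kappa))+O(\varepsilon^2).$$

**The failure.** Let $\operatorname{Rot}(\varphi)$ rotate the first two features by $\varphi$ and fix the others. Then

$$I-\operatorname{skew}(z_{t-1}^\top z_t)=\operatorname{Rot}(\Delta\varphi_t)+O(\varepsilon^4\omega^2).$$

In a product of orthogonal matrices, the errors of the factors at most add. Equation (4) therefore gives

$$\|Q_t-\operatorname{Rot}(\varphi_t)\|=O\big(t\varepsilon^2\omega(\varepsilon+\kappa)\big).$$

At time $t_*=\lceil2\pi/(a^2\omega)\rceil$ we obtain $Q_{t_*}=\operatorname{Rot}(\pi)+O(\varepsilon+\kappa)$. By (3),

$$\ell_m^{t_*}(U_{t_*})=\tfrac12\|\operatorname{Rot}(\pi)-I\|^2+O(\varepsilon+\kappa)=4+O(\varepsilon+\kappa).$$

Choose $\kappa$ and $\varepsilon_0$ so that this exceeds $3$. Then $T\le t_*\le C/(\varepsilon v)$. Finally, $A_t\in\mathcal N$ gives $\ell_s\le(7\varepsilon)^2/2<25\varepsilon^2$ at all times. This proves Theorem 2. ∎

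**Proof of corollary.** By (3), $U_tQ_t^\top=\binom I{z_t}+O(\varepsilon^2)$. By Step 3 of Appendix B, $P_tU_0=\binom I{p_t}+O(\varepsilon^2)$. By (16), $\|z_t-p_t\|\le\min\{2\varepsilon,(k+1/\lambda)\eta\}$. Subtracting and squaring gives the claim. ∎

## Appendix D. A Rule Without Symmetry

Let $r\ge2$, and fix a finite $\varepsilon$-net $\{W_i\}$ of the $n\times r$ matrices with orthonormal columns. For every scene $P$ and every $i$ with $\|W_iW_i^\top-P\|\le4\varepsilon$, choose an orthonormal basis $W_i(P)$ of $\operatorname{range}P$ within $O(\varepsilon)$ of $W_i$. The polar factor of $PW_i$ is one such basis. Perturb these choices by small rotations so that, for each $P$, different indices receive different bases.

On a new scene $P'$, the rule acts as follows.

1. If the current weights are $W_i(P)$ and $W_i(P')$ is defined, output $W_i(P')$.
2. Otherwise, choose the $W_i$ nearest to the current weights and output $W_i(P')$.

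The rule settles in one frame. When the second branch is used, $W_iW_i^\top$ is within $2\varepsilon$ of the previous scene, and hence within $4\varepsilon$ of every scene in the video. That branch is therefore well defined and is used at most once.

Before and after that use, the weights stay within $O(\varepsilon)$ of a single net point, and the use itself moves them by $O(\varepsilon)$. Thus $\|U_t-U_0\|=O(\varepsilon)$ at all times, and $T=\infty$ for small $\varepsilon_0$. ∎
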